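\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ppi}{\mathcal{P}^\pi}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{\bf Off-Policy Inference for Long-Term Average Outcomes under Adaptive Behavior Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many mobile health (mHealth) studies a learning algorithm selects the treatments and keeps changing its policy as data accrue. We consider using such data to conduct inference about the long-term average outcome of a target policy. Liao, Klasnja and Murphy proved asymptotic normality for this problem with a large number of independent, identically distributed trajectories and with smoothness conditions on the relative value function, the Bellman operator and the stationary density ratio. We construct an estimator whose studentized error is asymptotically standard normal, at the root-$n$ rate, uniformly over behavior algorithms that keep exploring. The algorithm may be unknown and need not converge, and one trajectory is enough. If the design stabilizes, the same estimator attains the efficient variance of the earlier theorem. The density ratio need not be smooth, and if the transition density is bounded above and below, the only smoothness condition is on the relative value function.
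\end{abstract}

\section{Introduction}

A mobile health (mHealth) intervention decides, several times a day and over many months, whether to prompt an individual. A natural summary of a decision rule $\pi$ is its average reward $\eta^\pi$, the long-run mean of the proximal outcomes under $\pi$. The data available for estimating $\eta^\pi$ increasingly come from small cohorts that are treated by an online learning algorithm. Such an algorithm makes the trajectories dependent, and when treatment effects are weak its randomization probabilities may never settle. Even in a two-armed bandit this can invalidate the usual confidence intervals \citep{zhang2020}.

Our starting point is Theorem 2 of \citet{liao2021}, henceforth LKM. It states that a coupled estimator built from $n$ independent, identically distributed (i.i.d.) trajectories of fixed length is $\sqrt n$-consistent and asymptotically normal. The limiting variance was later shown to be the semiparametric efficiency bound \citep{liao2022}. Using a new estimator, we strengthen this theorem in two ways.

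First, we remove the i.i.d.\ requirement. The data may be a single trajectory, and the actions may be chosen by an unknown, history-dependent algorithm that never converges. Wald intervals remain valid, uniformly over algorithms that keep exploring, and have length of order $n^{-1/2}$ (Theorem \ref{thm:normal}). There is no first-order price for this protection when the design stabilizes, as it does in the setting of LKM (Theorem \ref{thm:eff}).

Second, we remove smoothness conditions. LKM require the stationary density ratio and an associated value-like function to lie in small function classes (their Assumption 6). For classes of continuous functions this already excludes a rule that treats when a continuous state variable crosses a threshold. We do not need that assumption. Their conditions on the projected Bellman operator (Assumptions 4(iii) and 5(i)) can also be dropped when the transition operator is compact, for example when it has a bounded density. Corollary \ref{cor:example} gives a concrete statement with all of these features.

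We use two conditions that LKM do not. The data must cover the next states, which in their setting restricts only the terminal state of a trajectory. Also, for designs that do not stabilize, the temporal difference error must have conditional variance bounded away from zero.

Section \ref{sec:setup} describes the data and Section \ref{sec:related} discusses earlier work. The estimator is constructed in Section \ref{sec:est} and analyzed in Section \ref{sec:theory}. Section \ref{sec:examples} verifies the assumptions for several study designs, and Section \ref{sec:disc} lists open questions. Proofs are in Supplements A--D.

\section{Distributional Assumptions and Goal}\label{sec:setup}

Consider a Markov Decision Process (MDP) with a standard Borel state space, a finite action space $\A$ and a time-homogeneous transition kernel $P$. A transition is $Z=(X,S')$, where $X=(S,A)$ is the state-action pair and $S'$ is the next state. The reward $R$ is a known function of $Z$.

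The data are $n$ consecutive \emph{segments}, each with a fixed number $T$ of transitions $Z^i_1,\dots,Z^i_T$. A segment may be the trajectory of one individual, as in LKM, or a stretch of one long trajectory. Let $(\F_i)_{i\ge-1}$ be a filtration such that segment $i$ is $\F_i$-measurable. We assume the Markov property: given $\F_{i-1}$, $Z_1^i,\dots,Z^i_{t-1}$ and $X^i_t$, the next state in $Z^i_t$ has distribution $P(\cdot\mid X^i_t)$. Segments need not be independent, and the action probabilities need not be recorded. For a function $u$ of a transition, write
\[
\PP_i u=\frac1T\sum_{t=1}^T u(Z^i_t),\qquad \nu_i u=\EE(\PP_i u\mid\F_{i-2}).
\]
We call the random distribution $\nu_i$ the \emph{design} of segment $i$. We condition on $\F_{i-2}$ because, in a continuing trajectory, $\F_{i-1}$ already determines the first state of segment $i$. A distribution of $X$ is always extended to transitions by means of $P$. In LKM, every $\nu_i$ equals the average state-action distribution $\bar d_T$ of a trajectory.

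Let $\pi$ be a time-invariant Markov target policy. For a state-action function $f$ and a transition $z=(s,a,s')$, put
\[
f(s',\pi)=\sum_{a'}\pi(a'\mid s')f(s',a'),\qquad \Delta f(z)=f(s,a)-f(s',\pi),
\]
and $\Ppi f(x)=\int f(s',\pi)P(ds'\mid x)$. The average reward $\eta^\pi$ and the relative value function $Q^\pi$ solve the Bellman equation \citep{puterman1994}, which we write as
\begin{equation}\label{eq:bellman}
R=\eta^\pi+\Delta Q^\pi+\varepsilon,\qquad \EE(\varepsilon\mid X=x)=0\ \text{ for all }x.
\end{equation}
Here $\varepsilon$ is the temporal difference error. We denote the stationary state-action distribution under $\pi$ by $d^\pi$. The goal is a confidence interval for $\eta^\pi$.

\section{Related Work}\label{sec:related}

Most nonparametric methods for infinite-horizon off-policy inference assume a fixed data-generating policy. Doubly robust estimators \citep{kallus2022,liao2022} need convergence rates for both the value function and the density ratio. \citet{shi2021} relax these rates for stationary data by adding a third nuisance function. \citet{shi2022} use sieves, let either the number or the length of the trajectories grow, and also allow the policy to be updated between large blocks of data. \citet{wang2023} obtain efficiency from balancing weights under a fixed stationary policy. Their observation that next-state features must be projected onto the current state and action before balancing is used below.

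Two recent papers are closest to our setting. \citet{lu2026} treat the optimal average reward in a finite MDP under a fixed sequence of time-varying Markov policies. \citet{ganesaraman2026} treat data collected by online V-learning with linear value functions. They prove normality for a fixed number of batches and a growing cohort, where the behavior policies converge, and they prove consistency for a fixed cohort. \citet{zhang2022} also study a growing cohort with converging policies. We know of no earlier normal limit for the average reward in a nonparametric MDP under an arbitrary exploring algorithm.

For bandits and finite-horizon episodes, normality can be restored by reweighting with known randomization probabilities \citep{hadad2021,syrgkanis2023,leiner2026}, or by assuming that the design is stable \citep{shen2026}. In linear regression, \citet{deshpande2018} and \citet{khamaru2021} instead build predictable weights by a recursion that corrects the imbalance left by earlier weights. Our recursion is based on their idea, and the form of our estimator follows \citet{hirshberg2021}. The obstacle in an MDP is that the regressor $\Delta f$ in \eqref{eq:bellman} contains the next state and is correlated with $\varepsilon$. A weight can therefore use only a forecast of it, and the function to be forecast depends on the data and can have norm of order $\sqrt n$. Controlling this feedback is the main part of our proof. Finally, stopping when a prescribed amount of information has accrued goes back to \citet{lai1983}, and padding a martingale to a prescribed variance is a classical proof device \citep{bolthausen1982}.

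\section{Estimator for Off-Policy Evaluation}\label{sec:est}

Let $\Q$ and $\G$ be reproducing kernel Hilbert spaces (RKHSs) of measurable state-action functions. The first models $Q^\pi$ and the second is used for regression. Let $\Theta=\R\times\Q$ with $\norm{(c,f)}_\Theta^2=c^2+\norm f_\Q^2$, and write $D(c,f)=c+\Delta f$. For a function $\varphi$ of a transition, define the ridge regression
\[
\hat\Pi_k\varphi=\argmin_{g\in\G}\ \sum_{i\le k}\PP_i(\varphi-g)^2+\norm g_\G^2 .
\]
The tuning parameters are $\ell=\lfloor n^{1/3}\rfloor$ and $\lambda=1/\log n$.

The first $\ell$ segments provide a pilot estimator, which is a version of the coupled estimator of LKM:
\begin{equation}\label{eq:pilot}
\tilde\theta=(\tilde\eta,\tilde Q)=\argmin_{\theta\in\Theta}\ \frac1\ell\sum_{i\le\ell}\PP_i\{\hat\Pi_\ell(R-D\theta)\}^2+\lambda\norm\theta_\Theta^2 .
\end{equation}
They also provide a second Hilbert norm on $\Q$,
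\[
\norm f_*^2=\norm f_\Q^2+\frac1{\lambda\ell}\sum_{i\le\ell}\PP_i(\Delta f)^2 .
\]
For any weight functions $g_i(x)$, equation \eqref{eq:bellman} gives
\begin{equation}\label{eq:decomp}
\sum_i\PP_i\{g_i(R-\Delta\tilde Q-\eta^\pi)\}=\sum_i\PP_i(g_i\varepsilon)+\sum_i\PP_i\{g_i\,\Delta(Q^\pi-\tilde Q)\}.
\end{equation}
If $g_i$ is chosen before segment $i$, the first term on the right is a martingale. The second is a bias. The ratio of $d^\pi$ to $\nu_i$ would remove the bias, but there is only one segment from which to learn $\nu_i$. We therefore record the imbalance accumulated so far and choose each new weight to work against it.

A \emph{run} started after segment $m\ge\ell+1$ sets $q_{m-1}=q_m=0$ and, for $i>m$, computes
\begin{equation}\label{eq:run}
g_i=\hat\Pi_{i-2}(1-\Delta q_{i-2}),\qquad q_i=q_{i-1}+b_i,
\end{equation}
where $b_i\in\Q$ is defined by $\langle b_i,f\rangle_*=\PP_i(g_i\Delta f)$ for all $f\in\Q$. Thus $\langle q_j,f\rangle_*$ is the total imbalance in the direction $f$ up to segment $j$. By the representer theorem, each step is a finite-dimensional linear calculation. The estimated score of segment $i$ is $\xi_i=\PP_i\{g_i(R-D\tilde\theta)\}$.

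Under an adaptive design the variance of the martingale in \eqref{eq:decomp} can remain random. To fix it in advance, we make three separate runs, on
\[
I_0=\{\ell+2,\dots,2\ell+1\},\quad I_1=\{2\ell+2,\dots,n-\ell^2\},\quad I_2=\{n-\ell^2+1,\dots,n\}.
\]
The first run gives $\hat v=\ell^{-1}\sum_{I_0}\xi_i^2$ and sets a variance budget $n\hat v$. The main run stops if it exhausts the budget, and the short last run fills whatever is left. Precisely, let
\[
J_1=\Big\{i\in I_1:\sum_{j\in I_1,\,j<i}\xi_j^2<n\hat v\Big\},\qquad
J_2=\Big\{i\in I_2:\sum_{j\in I_2,\,j<i}\xi_j^2<\ell\hat v\Big\},
\]
and $\mu=\{(n\hat v-\sum_{J_1}\xi_i^2)_+/(\ell\hat v)\}^{1/2}$. Put $\mu_i=1$ on $J_1$, $\mu_i=\mu$ on $J_2$ and $\mu_i=0$ elsewhere. With $W=\sum_i\mu_i\PP_ig_i$, the estimator and its standard error are
\begin{equation}\label{eq:est}
\hat\eta^\pi_n=\frac1W\sum_i\mu_i\,\PP_i\{g_i(R-\Delta\tilde Q)\},\qquad \se_n=\frac{\sqrt{n\hat v}}{W}.
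\end{equation}
They may be defined arbitrarily if $\hat v=0$ or $W\le0$.

\section{Theoretical Results}\label{sec:theory}

We first show that the weights remove the bias in \eqref{eq:decomp}. We then give the asymptotic distribution under a general design, efficiency under a stable design, and the extension to several policies.

\begin{assumption}\label{as:Q}
The reward is bounded, and \eqref{eq:bellman} holds with some $Q^\pi\in\Q$.
\end{assumption}

\begin{assumption}\label{as:entropy}
For some $\alpha\in(0,1)$ and $C<\infty$, and every $\epsilon>0$, the unit balls of $\Q$ and $\G$ can be covered by $\exp(C\epsilon^{-2\alpha})$ balls of radius $\epsilon$ in the supremum norm.
\end{assumption}

These are the model and complexity conditions of LKM. The next assumption replaces i.i.d.\ sampling.

\begin{assumption}\label{as:design}
There are a state-action distribution $\nu$ and a constant $C_0$ such that $C_0^{-1}\nu\le\nu_i\le C_0\nu$ almost surely for all $i\geq1$.
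\end{assumption}

Within these bounds the design may change arbitrarily in response to the data. Section \ref{sec:examples} derives the assumption from a lower bound on the randomization probabilities. Write $\norm\cdot$ for the $L_2(\nu)$ norm and $\bar\G$ for the closure of $\G$ in this norm.

\begin{assumption}\label{as:L}
There is a linear map $L:\Theta\to\bar\G$ with the following properties.
\begin{enumerate}
\item[(i)] Almost surely, $\nu_i\{g(D\theta-L\theta)\}=0$ for all $g\in\bar\G$, $\theta\in\Theta$ and $i\ge1$.
\item[(ii)] For some $C_1$, $|c|+\norm{D\theta}\le C_1\norm{L\theta}$ for all $\theta=(c,f)\in\Theta$.
\item[(iii)] For each $\epsilon>0$ there are a linear map $L_\epsilon:\Theta\to\G$ and a constant $K_\epsilon$ such that, for all $\theta$,
\[
\norm{L_\epsilon\theta-L\theta}\le\epsilon\norm{D\theta},\qquad \norm{L_\epsilon\theta}_\G\le\epsilon\norm\theta_\Theta+K_\epsilon\norm{D\theta}.
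\]
\end{enumerate}
\end{assumption}

Let $\B\theta=\EE(D\theta\mid X)=c+f-\Ppi f$. If $\G$ is dense among the state-action functions in $L_2(\nu)$, then (i) holds with $L=\B$ for every design. Part (ii) is an identification condition. Part (iii) is qualitative, since $K_\epsilon$ may grow arbitrarily fast. The next proposition relates the assumption to the conditions of LKM.

\begin{proposition}\label{prop:suff}
Suppose Assumptions \ref{as:entropy} and \ref{as:design} hold and $d^\pi$ has a density $\omega\in L_2(\nu)$ with respect to $\nu$. Suppose that for some $C_2<\infty$ and $\vartheta<1$, all state-action functions $f\in L_2(\nu)$ and all $t\ge1$,
\begin{equation}\label{eq:mix}
\norm{(\Ppi)^tf-d^\pi f}\le C_2\vartheta^t\norm f,\qquad \norm{f(S',\pi)}\le C_2\norm f .
\end{equation}
Then, after an enlargement of $\G$ that depends only on its kernel and preserves Assumption \ref{as:entropy}, Assumption \ref{as:L} holds in each of the following cases.
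\begin{enumerate}
\item[(a)] $\nu_i=\nu$ for all $i$, and the $L_2(\nu)$ projection of $\B\theta$ on $\G$ exists, has $\G$-norm at most $C\norm\theta_\Theta$, and has $L_2(\nu)$ norm at least $\kappa\norm{\B\theta}$, for constants $C,\kappa>0$.
\item[(b)] $\B$ is a bounded map from $\Theta$ to $\G$.
\item[(c)] $\Ppi$ is compact on $L_2(\nu)$, and $\G$ is dense and contains $\R+\Q$.
\end{enumerate}
\end{proposition}

Case (a) consists of Assumptions 4(iii) and 5(i) of LKM, stated for Hilbert spaces. Case (b) is Bellman completeness. Case (c) involves no smoothness of $P$. The first inequality in \eqref{eq:mix} is Assumption 7 of LKM. The second is our coverage condition on next states. In their setting, where action probabilities are bounded below, it holds if the law of $S_{T+1}$ is at most a constant times the average law of $S_1,\dots,S_T$.

In the limits below, the MDP, $\pi$, $T$, $\Q$, $\G$, $\nu$, $L$ and the constants in the assumptions are fixed. The behavior algorithm may change with $n$ unless we say otherwise. The limits are therefore uniform over all algorithms that satisfy the assumptions.

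\begin{theorem}[Balance]\label{thm:balance}
Suppose Assumptions \ref{as:Q}--\ref{as:L} hold. Let $m=m_n\ge\ell+1$ and $k=k_n\ge\ell$ be non-random. For the run started after segment $m$, uniformly in $m<j\le m+k$,
\begin{align}
\sum_{i=m+1}^j\PP_i\{g_i\,\Delta(Q^\pi-\tilde Q)\}&=o_P(\sqrt k),\label{eq:bias}\\
\sum_{i=m+1}^j\PP_ig_i&\ge\frac{j-m}{C_0C_1^2}-o_P(k).\label{eq:mass}
\end{align}
\end{theorem}

So the bias is negligible while the total weight grows linearly. For the normal limit we also exclude degenerate noise.

\begin{assumption}\label{as:var}
For some $\sigma_0>0$, $\EE(\varepsilon^2\mid X)\ge\sigma_0^2$ almost surely under $\nu$.
\end{assumption}

\begin{theorem}[Asymptotic Distribution]\label{thm:normal}
Under Assumptions \ref{as:Q}--\ref{as:var}, the estimator \eqref{eq:est} satisfies
\[
\frac{\hat\eta^\pi_n-\eta^\pi}{\se_n}\Rightarrow N(0,1),
\]
and both $\sqrt n\,\se_n$ and its reciprocal are bounded in probability. In particular, the coverage of the Wald interval tends to its nominal level uniformly over the behavior algorithms.
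\end{theorem}

We turn to efficiency. For $r\ge2$ let $\nu_{i,r}=\EE(\nu_i\mid\F_{i-r})$. Call the design \emph{stable} if the algorithm does not depend on $n$ and
\begin{equation}\label{eq:stable}
\lim_{r\to\infty}\limsup_{i\to\infty}\EE\norm{\nu_{i,r}-\nu}_{\mathrm{TV}}=0 .
\end{equation}
I.i.d.\ trajectories are stable with $\nu=\bar d_T$. Let $e$ be the element of smallest norm in the $L_2(\nu)$ closure of $\{L(1,f):f\in\Q\}$, and put $w=e/\norm e^2$. By Assumption \ref{as:L}(ii), $e\neq0$.

\begin{theorem}[Efficiency]\label{thm:eff}
Suppose Assumptions \ref{as:Q}--\ref{as:L} hold, the design is stable, and $\sigma^2=\nu(w^2\varepsilon^2)/T>0$. Then $n\,\se_n^2\to\sigma^2$ in probability and
\[
\sqrt n(\hat\eta_n^\pi-\eta^\pi)=\frac1{\sqrt n}\sum_{i=1}^n\PP_i(w\varepsilon)+o_P(1)\Rightarrow N(0,\sigma^2).
\]
In the setting of Proposition \ref{prop:suff}, $w=\omega$ if $\R+\Q$ and $\G$ are dense in $L_2(\nu)$. The same holds without density if $e^\pi=\omega/\norm\omega^2$ belongs to $\G$ and equals $\B(1,f)$ for some $f\in\Q$.
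\end{theorem}

The last condition is Assumption 6 of LKM, whereas density holds for Sobolev and Gaussian kernels on a cube whatever the MDP. When $w=\omega$ and $\nu=\bar d_T$, $\sigma^2$ is exactly the variance in their Theorem 2, because temporal difference errors are martingale differences.

To compare two policies under a general design, we balance them jointly. Attach a label $h\in\{1,2\}$ to two copies of each transition, let $\PP_i$ also average over $h$, and set $\iota_1=1$, $\iota_2=-1$. Replace $R$ by $\iota_hR$, $\G$ by $\G\times\G$, and $\Q$ by $\R\times\Q\times\Q$, with
\begin{equation}\label{eq:double}
\Delta(c',f_1,f_2)(z,h)=\iota_h\{c'+\Delta^{\pi_h}f_h(z)\}.
\end{equation}
Superscripts indicate the target policy.

\begin{corollary}[Multiple Policies]\label{cor:multi}
(a) If Theorem \ref{thm:eff} applies to each of $\pi_1,\dots,\pi_K$, the variables $\sqrt n(\hat\eta_n^{\pi_h}-\eta^{\pi_h})$ are jointly asymptotically normal with mean zero and covariances $\nu(w^{\pi_h}\varepsilon^{\pi_h}w^{\pi_{h'}}\varepsilon^{\pi_{h'}})/T$.

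(b) Suppose Assumptions \ref{as:Q}--\ref{as:L} hold for $\pi_1$ and $\pi_2$, and the conditional covariance matrix of $(\varepsilon^{\pi_1},\varepsilon^{\pi_2})$ given $X$ has eigenvalues at least $\sigma_0^2>0$. Then the conclusion of Theorem \ref{thm:normal} holds for the estimator \eqref{eq:est} built from \eqref{eq:double}, with estimand $(\eta^{\pi_1}-\eta^{\pi_2})/2$.
\end{corollary}

One might hope to keep the variance formula of LKM under every design by evaluating it at the realized state-action frequencies. This is impossible, for the reason identified by \citet{zhang2020}. Take one trajectory with $T=1$, binary states and actions, a fixed initial state and $R=S'$. Let $S'$ be Bernoulli with mean $\eta$ if $A=1$ and mean $1/2$ if $A=0$. The policy that always treats has average reward $\eta$. For treatment probabilities $p_1,\dots,p_n$ that do not depend on the current state and have mean $\bar p$, the formula gives $1/(4\bar p)$ at $\eta=1/2$.

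\begin{proposition}\label{prop:imp}
In this MDP, no function $\check\eta_n$ of the transitions and of $p_1,\dots,p_n$ satisfies $(4n\bar p)^{1/2}(\check\eta_n-\eta_n)\Rightarrow N(0,1)$ under $\eta_n=1/2+h/\sqrt n$, for every $h\in\R$ and every algorithm with $p_i\in[1/4,3/4]$.
\end{proposition}

The weights nevertheless collect the information in the individual segments. This is easiest to see when the study can continue until a prescribed variance is reached.

\begin{corollary}[Sequential Version]\label{cor:info}
Suppose Assumptions \ref{as:Q}--\ref{as:L} hold with $L=\B$, $\omega\in L_2(\nu)$ exists, and $\EE(\varepsilon^2\mid X)=\sigma_0^2>0$. Make one run from segment $\ell+2$ until the first $\tau$ with $\sum_{i\le\tau}\xi_i^2\ge n$. Define $\hat\eta^\pi$ and $\se$ by \eqref{eq:est} with $\hat v=1$ and $\mu_i=1$ on this run. Then $(\hat\eta^\pi-\eta^\pi)/\se\Rightarrow N(0,1)$ and
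\[
\se^{-2}\ge\{1-o_P(1)\}\sum_{i=\ell+2}^\tau\sigma_i^{-2},\qquad \sigma_i^2=\sigma_0^2\,\nu_i(\omega_i^2)/T,
\]
where $\omega_i$ is the density of $d^\pi$ with respect to $\nu_i$.
\end{corollary}

Here $\sigma_i^2$ is the variance of LKM evaluated at $\nu_i$. The sum is the precision of the inverse-variance weighted estimator available to an oracle who knows $Q^\pi$ and every $\omega_i$.

\section{Examples}\label{sec:examples}

Call an algorithm \emph{exploring} if every action has conditional probability at least $p_{\min}>0$ given the entire past and the current state. Clipped Thompson sampling is an example. Over $t$ steps, the likelihood ratio of such an algorithm to uniform randomization lies between $(|\A|p_{\min})^t$ and $|\A|^t$.

\emph{Sequential enrollment.} Let each segment be a new individual, whose initial state is drawn from a fixed distribution independently of the past. The policy may be learned from all earlier individuals. By the likelihood ratio bound with $t=T$, every exploring algorithm satisfies Assumption \ref{as:design}, with $\nu$ the design under uniform randomization.

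\emph{One trajectory.} Suppose that under uniform randomization the $T$-step distribution from every state lies between two fixed positive multiples of one probability measure. Cut the trajectory into segments of length $T$ and discard the first. Given $\F_{i-2}$, segment $i$ begins $T$ steps after a known state. The bound with $t=2T$ then gives Assumption \ref{as:design} for every exploring algorithm.

The case $T=1$ yields a statement in elementary terms.

\begin{corollary}\label{cor:example}
Let the state space be $[0,1]^d$ and the reward be bounded. Suppose the transition density is measurable and bounded above and away from zero. Let $\pi$ be any measurable Markov policy such that each $Q^\pi(\cdot,a)$ is in the Sobolev space $H^\beta$, $\beta>d/2$, and Assumption \ref{as:var} holds. Take $T=1$, $\Q=(H^\beta)^{|\A|}$ and $\G=(H^{\beta'})^{|\A|}$ with $d/2<\beta'<\beta$.

Then, for one trajectory, the conclusion of Theorem \ref{thm:normal} holds uniformly over all exploring algorithms with a given $p_{\min}$. If, for one such algorithm, the action probabilities at time $t$ differ from $\pi_b(\cdot\mid S_t)$ by $o_P(1)$ for a fixed Markov policy $\pi_b$, then Theorem \ref{thm:eff} holds with $w=\omega$ and with $\nu$ the stationary distribution under $\pi_b$.
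\end{corollary}

For a deterministic threshold policy, $\omega(\cdot,a)$ is zero on one side of the threshold and bounded away from zero on the other. It is then not in $\G$, so the theorem of LKM does not apply with these spaces even to i.i.d.\ trajectories.

\section{Discussion}\label{sec:disc}

Our results are asymptotic, and we have not studied their finite-sample accuracy. The tuning parameters were chosen to be free of unknown constants. The proofs use only that $\ell\to\infty$, $\ell^2=o(n)$, $\lambda\to0$ and $\lambda\ell^{(1-\alpha)/(1+\alpha)}\to\infty$. The limits are uniform over algorithms for each fixed MDP, and we do not claim uniformity over MDPs.

When the design does not stabilize and $n$ is fixed in advance, the variance budget may discard data or add noise. We prove the optimal rate in this case but not an optimal constant. It would also be useful to allow exploration that decays over time, which Assumption \ref{as:design} excludes.

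\section*{Supplement A: Preliminary Lemmas}

Throughout, $n$ is large. The constants $C$ and those implied by $\lesssim$ and $\asymp$ depend only on the fixed objects listed before Theorem \ref{thm:balance}. Taking $g=L\theta$ in Assumption \ref{as:L}(i) gives $\norm{L\theta}\le C_0\norm{D\theta}$. Hence
\begin{equation}\label{eq:equiv}
|c|\lesssim\norm{D\theta}\asymp\norm{L\theta},\qquad\theta=(c,f).
\end{equation}
Let $\U=\G+D\Theta$, with the Hilbert norm $J(u)=\min\{(\norm g_\G^2+\norm\theta_\Theta^2)^{1/2}:u=g+D\theta\}$. Its unit ball $\U_1$ is compact in the supremum norm and has log covering numbers $O(\epsilon^{-2\alpha})$. For $x>0$ define the Hilbert norm
\[
|u|_x^2=J(u)^2+x\norm u^2 .
\]

\begin{lemma}\label{lem:ratio}
(a) $\displaystyle\sup_{k\ge\ell}\sup_{0\ne u\in\U}\ |u|_k^{-2}\Big|\sum_{i\le k}(\PP_i-\nu_i)u^2\Big|=o_P(1)$.

(b) $\delta(x)=\sup\{\norm u_{L_\infty(\nu)}:|u|_x\le1\}\to0$ as $x\to\infty$.
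\end{lemma}

\begin{proof}
(a) Let $M_k(u)=\sum_{i\le k}(\PP_i-\nu_i)u^2$ and $V_k(u)=\sum_{i\le k}(\PP_i+\nu_i)u^2$. Fix $u,u'$ at uniform distance at most $\epsilon$. Put $Y_i=\PP_i(u^2-u'^2)$ and $d_i=Y_i-\EE(Y_i\mid\F_{i-2})$. Since $Y_i^2\le2\epsilon^2\PP_i(u^2+u'^2)$,
\[
d_i^2+\EE(d_i^2\mid\F_{i-2})\le6\epsilon^2(\PP_i+\nu_i)(u^2+u'^2).
\]
Along odd $i$, and along even $i$, the $d_i$ are martingale differences. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that $\exp[t\sum d_i-\frac{t^2}2\sum\{d_i^2+\EE(d_i^2\mid\F_{i-2})\}]$ is a supermartingale along each parity \citep{bercu2008}. Apply the maximal inequality with $t=\pm\sqrt x/\epsilon$. With probability at least $1-4e^{-x}$, for all $k$,
\begin{equation}\label{eq:link}
|M_k(u)-M_k(u')|\le\epsilon\sqrt x\,\{2+3V_k(u)+3V_k(u')\}.
\end{equation}

For each $j$, cover $\U_1$ by at most $\exp(C4^{\alpha j})$ closed subsets of uniform diameter at most $2^{-j}$. In each subset select an element of smallest $L_2(\nu)$ norm. Every $u\in\U_1$ then has a representative $u_j$ within $2^{-j}$ that satisfies $\norm{u_j}\le\norm u$. Apply \eqref{eq:link} to all pairs $(u_j,u_{j+1})$ with $j\ge j_0$, taking $\epsilon=2^{1-j}$ and $x=x_j=C'4^{\alpha j}+j$. For $C'$ large, the total failure probability is at most $4\sum_{j\ge j_0}e^{-j}$.

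Fix $K<\infty$ and let $\rho$ be the supremum of $|M_k(u)|/(1+k\norm u^2)$ over $u\in\U_1$ and $\ell\le k\le K$. It is finite, and $V_k(u_j)\le(\rho+2C_0)(1+k\norm u^2)$. Summing along the chain gives
\[
\rho\le\rho^{(j_0)}+C(1+\rho)\sum_{j\ge j_0}2^{-j}\sqrt{x_j},
\]
where $\rho^{(j_0)}$ is the same supremum over the finitely many representatives of level $j_0$ and all $k\ge\ell$. The series converges because $\alpha<1$. For a fixed $u$ with $\norm u>0$, Azuma's inequality on each parity and a union bound give $\sup_{k\ge\ell}|M_k(u)|/k=o_P(1)$. If $\norm u=0$, then $M_k(u)=0$ almost surely. Thus $\rho^{(j_0)}=o_P(1)$. Choose $j_0$ large, absorb the multiple of $\rho$ on the right, and let $K\to\infty$. Part (a) follows by homogeneity.

(b) Otherwise there are $u_x\in\U_1$ with $\norm{u_x}\to0$ and essential suprema bounded away from zero. A uniformly convergent subsequence gives a contradiction.
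\end{proof}

By separability, there is one $\nu$-null set outside which $|u|\le\norm u_{L_\infty(\nu)}$ for all $u\in\U$. Almost surely no transition falls in it. From now on $\norm\cdot_\infty$ denotes the essential supremum.

Choose non-random $\rho_n\to0$ that bounds the supremum in Lemma \ref{lem:ratio}(a) with probability tending to one, and call this event $E$. Let $E_k\in\F_k$ be the event that the bound holds for the indices $\ell,\dots,k$. By polarization, on $E_k$,
\begin{equation}\label{eq:bilinear}
\Big|\sum_{i\le k}(\PP_i-\nu_i)(uu')\Big|\le\rho_n|u|_k|u'|_k\quad\text{for all }u,u'\in\U.
\end{equation}
Let $\epsilon_n\to0$ so slowly that $K_{\epsilon_n}^2\le1/\lambda$, and write $L_n=L_{\epsilon_n}$. Since $\lambda\ell\to\infty$, \eqref{eq:bilinear} shows that on $E_\ell$,
\begin{equation}\label{eq:star}
\norm f_*^2\asymp\norm f_\Q^2+\norm{\Delta f}^2/\lambda .
\end{equation}
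Both $|D\theta|_{1/\lambda}$ and $|L_n\theta|_{1/\lambda}$ are $\lesssim\norm\theta_\Theta+\lambda^{-1/2}\norm{D\theta}$. By Lemma \ref{lem:ratio}(b), there is therefore a non-random $\delta_n\to0$ such that on $E_\ell$,
\begin{equation}\label{eq:sup}
\norm{D(c,f)}_\infty+\norm{L_n(c,f)}_\infty\le\delta_n(\lambda^{-1/2}|c|+\norm f_*).
\end{equation}

The next lemma shows that the forecasts are accurate simultaneously for all $\theta$.

\begin{lemma}\label{lem:forecast}
There is a non-random $\gamma_n\to0$ such that on $E_k$, for all $\theta\in\Theta$,
\[
\norm{\hat\Pi_kD\theta-L\theta}^2+\norm{\hat\Pi_kD\theta}_\G^2/k\le\gamma_n\big(\norm\theta_\Theta^2/k+\norm{L\theta}^2\big).
\]
\end{lemma}

\begin{proof}
Let $N^2=\norm\theta_\Theta^2+k\norm{L\theta}^2$. By Assumption \ref{as:L}(iii), \eqref{eq:equiv} and $\lambda k\ge\lambda\ell\to\infty$, uniformly in $\theta$ and $k$,
\[
\norm{L_n\theta}_\G+\sqrt k\norm{L_n\theta-L\theta}=o(N),\qquad|D\theta-L_n\theta|_k\lesssim N .
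\]
Put $h=\hat\Pi_kD\theta-L_n\theta$ and $H^2=\norm h_\G^2+k\norm h^2\ge|h|_k^2$. The normal equation of the ridge regression gives
\[
\sum_{i\le k}\PP_ih^2+\norm h_\G^2=\sum_{i\le k}\PP_i\{h(D\theta-L_n\theta)\}-\langle L_n\theta,h\rangle_\G .
\]
By \eqref{eq:bilinear}, the left side is at least $H^2/(2C_0)$. By \eqref{eq:bilinear} and Assumption \ref{as:L}(i), the right side is at most
\[
H\big\{\rho_n|D\theta-L_n\theta|_k+C_0\sqrt k\norm{L\theta-L_n\theta}+\norm{L_n\theta}_\G\big\}=H\cdot o(N).
\]
Thus $H=o(N)$, and the triangle inequality finishes the proof.
\end{proof}

Let $\theta^\circ$ be the projection of $(\eta^\pi,Q^\pi)$ on the orthogonal complement of $\{\theta:\norm{D\theta}=0\}$. By \eqref{eq:equiv}, $\theta^\circ=(\eta^\pi,Q^\circ)$, and $\Delta Q^\circ=\Delta Q^\pi$ at all observed transitions.

\begin{lemma}\label{lem:pilot}
$\norm{\tilde\theta-\theta^\circ}_\Theta=o_P(1)$ and $\norm{\tilde Q-Q^\circ}_*=o_P(1)$.
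\end{lemma}

\begin{proof}
Write $\norm g_{\rm emp}^2=\ell^{-1}\sum_{i\le\ell}\PP_ig^2$ and $\hat g=\hat\Pi_\ell\varepsilon$. The normal equation gives $\ell\norm{\hat g}_{\rm emp}^2+\norm{\hat g}_\G^2=\sum_{i\le\ell}\PP_i(\hat g\varepsilon)$. Hence
\[
\sqrt\ell\norm{\hat g}_{\rm emp}\le\sup\Big\{\sum_{i\le\ell}\PP_i(g\varepsilon):\norm g_\G\le1,\ \sum_{i\le\ell}\PP_ig^2\le1\Big\}.
\]
Take a uniform net of the unit ball of $\G$ with radius $\ell^{-1/(1+\alpha)}\le\ell^{-1/2}$, and let $x=C\ell^{2\alpha/(1+\alpha)}$. Apply Hoeffding's supermartingale transition by transition, with parameter $\sqrt x$, and take a union bound. For $C$ large, with probability tending to one, every net point $g'$ satisfies $\sum\PP_i(g'\varepsilon)\lesssim\sqrt x(1+\sum\PP_ig'^2)$. The net point nearest to a feasible $g$ has $\sum\PP_ig'^2\le4$, and replacing $g$ by it costs $O(\ell^{\alpha/(1+\alpha)})$. Therefore
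\[
\norm{\hat g}_{\rm emp}^2=O_P(\ell^{-(1-\alpha)/(1+\alpha)})=o_P(\lambda).
\]

Let $\psi=\tilde\theta-\theta^\circ$, so that $\hat\Pi_\ell(R-D\tilde\theta)=\hat g-\hat\Pi_\ell D\psi$. The first-order condition for \eqref{eq:pilot} in the direction $\psi$ implies
\[
\tfrac12\norm{\hat\Pi_\ell D\psi}_{\rm emp}^2+\lambda\norm\psi_\Theta^2\le\tfrac12\norm{\hat g}_{\rm emp}^2+\lambda|\langle\theta^\circ,\psi\rangle_\Theta| .
\]
On $E_\ell$, Lemma \ref{lem:forecast} and \eqref{eq:bilinear} give $\norm{\hat\Pi_\ell D\psi}_{\rm emp}^2\ge C^{-1}\norm{D\psi}^2-\norm\psi_\Theta^2/\ell$. Thus $H^2=\norm\psi_\Theta^2+\norm{D\psi}^2/\lambda$ satisfies $H^2\lesssim o_P(1)+|\langle\theta^\circ,\psi\rangle_\Theta|$.

By construction, $\theta^\circ$ is in the closure of the range of the adjoint of $D:\Theta\to L_2(\nu)$. So for every $\epsilon>0$ there is $C_\epsilon$ with
\[
|\langle\theta^\circ,\psi\rangle_\Theta|\le\epsilon\norm\psi_\Theta+C_\epsilon\norm{D\psi}\le(\epsilon+C_\epsilon\sqrt\lambda)H .
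\]
Hence $H=o_P(1)$. The second claim follows from \eqref{eq:equiv} and \eqref{eq:star}.
\end{proof}

\section*{Supplement B: Proof of Theorem \ref{thm:balance}}

Let $\chi_i$ be the indicator of $E_{i-2}$. In all remaining proofs we multiply $g_i$ in \eqref{eq:run} by $\chi_i$. This changes nothing on $E$, whose probability tends to one. Define the $\F_{i-2}$-measurable functions
\[
y_i=\chi_iD(1,-q_{i-2}),\qquad u_i=\chi_iL(1,-q_{i-2}),\qquad u_i^\circ=\chi_iL_n(1,-q_{i-2}).
\]
For fixed $n$ and $i$, induction bounds $\norm{g_i}_\G$ and $\norm{q_i}_*$ by constants, so the expectations below are finite. Sums start at $i=m+1$ and end at $m+k$ unless another limit is shown.

\medskip\noindent\emph{Step 1: an energy inequality.}
By \eqref{eq:sup}, $\norm{b_i}_*\le\delta_n\PP_i|g_i|$. For any $f\in\Q$, expanding the recursion gives
\begin{equation}\label{eq:energy}
\norm{q_j-f}_*^2=\norm f_*^2+2\sum_{i\le j}\PP_i\{g_i\,\Delta(q_{i-2}-f)\}+r_j,\qquad|r_j|\le3\delta_n^2\sum_{i\le j}\PP_ig_i^2,
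\end{equation}
where $r_j=\sum_{i\le j}(2\langle b_{i-1},b_i\rangle_*+\norm{b_i}_*^2)$ and $b_m=0$. By Assumption \ref{as:L}(i),
\begin{align*}
2\nu_i(g_i\Delta q_{i-2})&=2\nu_ig_i-2\nu_i(g_iu_i)\\
&\le2-\tfrac12\nu_ig_i^2-\nu_iu_i^2+\nu_i(g_i-u_i)^2 .
\end{align*}
By Lemma \ref{lem:forecast},
\begin{equation}\label{eq:ferr}
\nu_i(g_i-u_i)^2\le C\gamma_n\Big(\frac{1+\norm{q_{i-2}}_*^2}{i-2}+\nu_iu_i^2\Big).
\end{equation}
We claim that for all $j\ge m$,
\begin{equation}\label{eq:moment}
\EE\norm{q_j}_*^2+\frac14\sum_{i\le j}\EE(\nu_ig_i^2+\nu_iu_i^2)\le3(j-m).
\end{equation}
This is trivial for $j=m$. If it holds for all smaller indices, the fraction in \eqref{eq:ferr} has expectation at most 3 for $i\le j$. Then \eqref{eq:energy} with $f=0$ yields
\[
\EE\norm{q_j}_*^2\le\sum_{i\le j}\EE\big\{2+3C\gamma_n-(\tfrac12-3\delta_n^2)\nu_ig_i^2-(1-C\gamma_n)\nu_iu_i^2\big\},
\]
which proves the claim for large $n$. From \eqref{eq:ferr}, \eqref{eq:moment} and Assumption \ref{as:L}(iii) we also obtain
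\begin{equation}\label{eq:close}
\sum\EE\big(\norm{g_i-u_i}^2+\norm{u_i^\circ-u_i}^2\big)=o(k).
\end{equation}

\medskip\noindent\emph{Step 2: the bias.}
We have $g_i\Delta q_{i-2}=g_i(1-y_i)$ and $\norm{y_i}\le C_1\norm{u_i}$. Thus \eqref{eq:energy} and \eqref{eq:moment} give
\begin{equation}\label{eq:max}
\EE\max_{j\le m+k}\norm{q_j}_*^2\lesssim\sum\EE\big\{\norm{g_i}(1+\norm{u_i})+\norm{g_i}^2\big\}\lesssim k .
\end{equation}
The left side of \eqref{eq:bias} equals $\langle q_j,Q^\circ-\tilde Q\rangle_*$. So \eqref{eq:bias} follows from Lemma \ref{lem:pilot}. Also, by \eqref{eq:sup}, \eqref{eq:max} and $\lambda k\to\infty$,
\begin{equation}\label{eq:small}
\max_{i\le m+k}\big(\norm{y_i}_\infty+\norm{u_i^\circ}_\infty\big)=o_P(\sqrt k).
\end{equation}

\medskip\noindent\emph{Step 3: the total weight.}
Lenglart's inequality, applied to each parity, shows that for adapted $Y_i$,
\begin{equation}\label{eq:lenglart}
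\sum\EE(Y_i^2\mid\F_{i-2})=o_P(k^2)\quad\text{implies}\quad\max_j\Big|\sum_{i\le j}\{Y_i-\EE(Y_i\mid\F_{i-2})\}\Big|=o_P(k).
\end{equation}
By \eqref{eq:moment} and \eqref{eq:small} this applies to $Y_i=\PP_i(g_iy_i)$, whose conditional mean is $\nu_i(g_iu_i)$. Using \eqref{eq:energy} with $f=0$ and then \eqref{eq:close}, we get, uniformly in $j$,
\begin{equation}\label{eq:weight}
\sum_{i\le j}\PP_ig_i=\sum_{i\le j}\PP_i(g_iy_i)+\tfrac12(\norm{q_j}_*^2-r_j)\ge\sum_{i\le j}\nu_iu_i^2-o_P(k).
\end{equation}
On $E$, Assumption \ref{as:L}(ii) gives $\nu_iu_i^2\ge1/(C_0C_1^2)$. This proves \eqref{eq:mass}. \qed

\section*{Supplement C: Proofs of Theorems \ref{thm:normal} and \ref{thm:eff}}

We use the central limit theorem of \citet{mcleish1974}: if a martingale difference array satisfies $\max_i|Y_{ni}|\to0$ and $\sum_iY_{ni}^2\to1$ in probability, and $\sup_n\EE\max_iY_{ni}^2<\infty$, then $\sum_iY_{ni}\Rightarrow N(0,1)$.

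Let $\zeta_i=\PP_i(u_i^\circ\varepsilon)$. These are martingale differences with respect to $(\F_i)$, and $|\zeta_i|\le C\norm{u_i^\circ}_\infty$.

\begin{lemma}\label{lem:score}
In the setting of Theorem \ref{thm:balance}, $\EE\sum\zeta_i^2\lesssim k$, $\sum|\xi_i^2-\zeta_i^2|=o_P(k)$ and $\max_i\xi_i^2=o_P(k)$. Uniformly in $j\le m+k$,
\begin{align}
\sum_{i\le j}\PP_i\{g_i(R-\Delta\tilde Q-\eta^\pi)\}&=\sum_{i\le j}\zeta_i+o_P(\sqrt k),\label{eq:lin}\\
\sum_{i\le j}\xi_i^2&=\frac1T\sum_{i\le j}\nu_i(u_i^2\varepsilon^2)+o_P(k).\label{eq:clock}
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:moment} and \eqref{eq:close}. Next,
\[
\xi_i-\zeta_i=\PP_i\{(g_i-u_i^\circ)\varepsilon\}-\PP_i\{g_iD(\tilde\theta-\theta^\circ)\}.
\]
By \eqref{eq:close} and Lemma \ref{lem:pilot}, $\sum(\xi_i-\zeta_i)^2=o_P(k)$. The Cauchy--Schwarz inequality and \eqref{eq:small} give the next two claims. Equation \eqref{eq:lin} follows from \eqref{eq:decomp}, \eqref{eq:bias} and Doob's inequality for the martingale $\sum\PP_i\{(g_i-u_i^\circ)\varepsilon\}$.

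By the Markov property, $\EE(\zeta_i^2\mid\F_{i-2})=\nu_i\{(u_i^\circ\varepsilon)^2\}/T$. Moreover $\EE(\zeta_i^4\mid\F_{i-2})\lesssim\norm{u_i^\circ}_\infty^2\norm{u_i^\circ}^2$. So \eqref{eq:lenglart} applies to $\zeta_i^2$, and \eqref{eq:close} gives \eqref{eq:clock}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
By \eqref{eq:clock} and Assumption \ref{as:var}, there is $c_1>0$ such that for each run and each non-random $k\ge\ell$,
\begin{equation}\label{eq:grow}
\Pr\Big(\sum_{i=m+1}^{m+k}\xi_i^2\ge c_1k\Big)\to1 .
\end{equation}
This is the only use of Assumption \ref{as:var}. In particular, $\hat v\ge c_1$ with probability tending to one, and $\hat v=O_P(1)$.

Apply \eqref{eq:grow} to the last run with $k=K\ell$ for large fixed $K$. It shows that this run reaches its threshold $\ell\hat v$ with probability tending to one, and that $|J_2|=O_P(\ell)$. All the uniform bounds above therefore hold on $J_2$ with $\ell$ in place of $k$. Since $\mu^2\le n/\ell$, \eqref{eq:lin} gives
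\begin{equation}\label{eq:pivot}
\frac{\hat\eta_n^\pi-\eta^\pi}{\se_n}=\sum_{i\in I_1\cup I_2}Y_{ni}+o_P(1),\qquad Y_{ni}=\frac{\mu_i\zeta_i}{\sqrt{n\hat v}} .
\end{equation}
For these $i$, both $\mu_i$ and $\hat v$ are $\F_{i-1}$-measurable. So the $Y_{ni}$ are martingale differences once integrability is ensured. They are bounded by the predictable variables $C\mu_i\norm{u_i^\circ}_\infty/\sqrt{n\hat v}$, whose maximum is $o_P(1)$ by \eqref{eq:small}. We set $Y_{ni}=0$ when this bound exceeds one or $\hat v=0$. With probability tending to one this changes nothing.

The two runs overshoot their thresholds by at most $o_P(n)$ and $o_P(\ell)$, respectively. By the definition of $\mu$, $\sum_i\mu_i^2\xi_i^2=n\hat v+o_P(n)$. Lemma \ref{lem:score} then gives $\sum_iY_{ni}^2\to1$, and McLeish's theorem applies.

It remains to show that $W$ is positive and of order $n$. By \eqref{eq:moment}, the main run contributes $O_P(n)$ to $W$, and the last run contributes $\mu\,O_P(\ell)=o_P(n)$. For fixed $\epsilon>0$, Lemma \ref{lem:score} and Markov's inequality show that the first $\lceil\epsilon n\rceil$ values of $\xi_i^2$ in the main run sum to $c_1n$ or more with probability at most $C\epsilon+o(1)$. Hence $n/|J_1|=O_P(1)$. By \eqref{eq:mass}, $\Pr(W>0)\to1$ and $n/W=O_P(1)$.
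\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
\emph{Step 1: a law of large numbers.}
Let $\varphi\in L_1(\nu)$, and let $Y_i$ be either $\PP_i\varphi$ or $\nu_i\varphi$. For $m,k$ as in Theorem \ref{thm:balance},
\begin{equation}\label{eq:lln}
k^{-1}\sum Y_i\to\nu\varphi\quad\text{in }L_1 .
\end{equation}
Indeed, for bounded $\varphi$ with $\nu\varphi=0$ and $j\le i-r$, we have $|\EE Y_iY_j|\lesssim\EE\norm{\nu_{i,r}-\nu}_{\rm TV}$. So \eqref{eq:stable} gives convergence in $L_2$. The general case follows by truncation and Assumption \ref{as:design}.

It follows that Assumption \ref{as:L}(i) also holds with $\nu$ in place of $\nu_i$. The definition of $e$ gives $\nu\{eL(1,f)\}=\norm e^2$ for all $f\in\Q$. Taking $f=0$ shows that $\nu e=\norm e^2$.

\medskip\noindent\emph{Step 2: convergence of the weights.}
We show that
\begin{equation}\label{eq:conv}
\sum\EE\norm{u_i-e}^2=o(k).
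\end{equation}
Fix $f\in\Q$. In \eqref{eq:energy} with $j=m+k$, the left side is nonnegative, $\norm f_*^2=O(1/\lambda)=o(k)$ and $\EE|r_j|=o(k)$. Taking expectations gives $\sum\EE\nu_i[g_i\{u_i-L(1,-f)\}]\le o(k)$. By \eqref{eq:close} we may replace $g_i$ by $u_i$. By \eqref{eq:moment}, replacing $L(1,-f)$ by $e$ costs at most $Ck\norm{L(1,-f)-e}$, and this norm can be made arbitrarily small. Thus
\begin{equation}\label{eq:half1}
\sum\EE\nu_i\{u_i(u_i-e)\}\le o(k).
\end{equation}

Now fix $r\ge2$. For $i>m+r$ put $u_i'=u_{i-r+2}$, which is $\F_{i-r}$-measurable. The first $r$ indices are negligible by \eqref{eq:moment}. On $E$, \eqref{eq:equiv} and \eqref{eq:sup} give
\[
\norm{u_i-u_i'}\lesssim\norm{\Delta(q_{i-2}-q_{i-r})}\le\delta_n^2\sum_{j=i-r+1}^{i-2}\PP_j|g_j| .
\]
Off $E$ we use the Cauchy--Schwarz inequality, \eqref{eq:moment} and $\Pr(E^c)\to0$. Together these give $\sum\EE\norm{u_i-u_i'}=o(k)$.

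Let $p_{i,r}\le C_0$ be the density of $\nu_{i,r}$ with respect to $\nu$. Conditioning on $\F_{i-r}$,
\[
\EE\nu_i\{e(u_i'-e)\}=\EE\nu\{e(u_i'-e)\}+\EE\nu\{(p_{i,r}-1)e(u_i'-e)\}.
\]
By Step 1, the first term is $-\norm e^2\Pr(\chi_{i-r+2}=0)=o(1)$. By \eqref{eq:moment}, the average of the second term over $i$ is at most $C\sup_{i>m+r}\{\EE\norm{(p_{i,r}-1)e}^2\}^{1/2}$ in absolute value. Truncating $e$ and using \eqref{eq:stable}, we see that this tends to zero as $n\to\infty$ and then $r\to\infty$. Hence $\sum\EE\nu_i\{e(u_i-e)\}=o(k)$. Subtracting this from \eqref{eq:half1} proves \eqref{eq:conv}.

\medskip\noindent\emph{Step 3: the expansion.}
Let $v=\nu(e^2\varepsilon^2)/T>0$. By \eqref{eq:clock}, \eqref{eq:lln} and \eqref{eq:conv}, the first $k$ values of $\xi_i^2$ in any run sum to $kv+o_P(k)$. Thus \eqref{eq:grow} holds, and so does the conclusion of Theorem \ref{thm:normal}. Moreover $\hat v\to v$, $|J_1|/n\to1$ and $\mu^2\ell/n\to0$ in probability. The last run therefore contributes $o_P(\sqrt n)$ to $\sum_i\mu_i\zeta_i$.

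By Doob's inequality, \eqref{eq:close} and \eqref{eq:conv}, $\sum_{J_1}\zeta_i=\sum_{J_1}\PP_i(e\varepsilon)+o_P(\sqrt n)$. For each $\epsilon>0$, with probability tending to one, $J_1$ omits only the first $2\ell+1$ indices and a terminal interval of length at most $\epsilon n$. Doob's inequality on these indices lets us extend the sum to $i=1,\dots,n$. In the same way, using first moments and \eqref{eq:lln}, $W=n\norm e^2+o_P(n)$. The expansion now follows from \eqref{eq:pivot}, and $n\,\se_n^2\to v/\norm e^4=\sigma^2$.

\medskip\noindent\emph{Step 4: identification of $w$.}
In all cases of Proposition \ref{prop:suff}, $L\theta$ is the projection of $\B\theta$ on $\bar\G$. Suppose $e^\pi$ lies in $\bar\G$ and in the closure of $\{\B(1,f):f\in\Q\}$. Then it lies in the closure of $\{L(1,f):f\in\Q\}$. By stationarity of $d^\pi$, it is orthogonal to every $L(0,f)$. So $e=e^\pi$ and $w=\omega$.

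The supposition is immediate under the last condition of the theorem. Under the density condition, note that $d^\pi(1-e^\pi)=0$. By \eqref{eq:mix}, $q=\sum_{t\ge0}(\Ppi)^t(1-e^\pi)$ converges in $L_2(\nu)$, and $e^\pi=1-(I-\Ppi)q$. Since $\Ppi$ is bounded, it suffices to approximate $q$ from $\R+\Q$.
\end{proof}

\section*{Supplement D: Proofs of the Propositions and Corollaries}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
\emph{The enlargement.} The embedding of $\G$ in the bounded functions is compact. So there are finite-dimensional spaces $\{0\}=\G_0\subset\G_1\subset\cdots$ with dense union such that $\sup|g|\le2^{-j}\norm g_\G$ for $g\perp\G_j$, $j\ge1$. Let $\G'$ consist of the sums $\sum_jg^{(j)}$ with $g^{(j)}\in\G_j\ominus\G_{j-1}$ and $\sum_jj^{-2}\norm{g^{(j)}}_\G^2<\infty$. Its squared norm is the infimum of this series over all representations.

The sums converge uniformly, so $\G'$ is an RKHS with the same $L_2(\nu)$ closure as $\G$. The inclusion $\G\to\G'$ is compact. An element of the unit ball of $\G'$ is uniformly within $\sum_{j>K}j2^{1-j}$ of a function of $\G$-norm at most $K$. Taking $K\asymp\log(1/\epsilon)$ verifies Assumption \ref{as:entropy} for $\G'$ with any exponent in $(\alpha,1)$.

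\emph{Parts (i) and (ii).} Let $L$ be the projection of $\B$ in case (a), and $L=\B$ otherwise. Then (i) holds. By stationarity, $|c|=|d^\pi\B\theta|\le\norm\omega\norm{\B\theta}$. Let $f_0=f-d^\pi f$. By \eqref{eq:mix}, $f_0=\sum_{t\ge0}(\Ppi)^t(I-\Ppi)f$ and $\norm{f_0}\lesssim\norm{(I-\Ppi)f}$. Using the second inequality in \eqref{eq:mix},
\begin{equation}\label{eq:chain}
\norm{D\theta}\lesssim|c|+\norm{f_0}\lesssim\norm{\B\theta}\lesssim\norm{L\theta}\le\norm{D\theta},
\end{equation}
which proves (ii).

\emph{Part (iii).} Let $M:\Theta\to\G$ be any bounded linear map, so that $M$ is compact as a map into $\G'$. Project its values orthogonally to the $\nu$-null functions of $\G'$, which does not change them in $L_2(\nu)$. Then for each $\epsilon>0$ there is $K$ with
\begin{equation}\label{eq:ehrling}
\norm{M\theta}_{\G'}\le\epsilon\norm\theta_\Theta+K\norm{M\theta}\quad\text{for all }\theta.
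\end{equation}
Otherwise, compactness would give a limit of values $M\theta$ that is $\nu$-null, is orthogonal to the null functions and has $\G'$-norm at least $\epsilon$.

In cases (a) and (b), take $L_\epsilon=M=L$, using in (a) the representative of least $\G$-norm. In case (c), $M\theta=c+f_0$ is bounded into $\G$ by the closed graph theorem, and $L\theta=M\theta-\Ppi f_0$. Since $\Ppi$ is compact and $\G$ is dense, there are $L_2(\nu)$ projections $\Pi$ on finite-dimensional subspaces of $\G$ with $\norm{\Ppi-\Pi\Ppi}$ arbitrarily small. Take $L_\epsilon\theta=M\theta-\Pi\Ppi f_0$. Part (iii) follows from \eqref{eq:chain}, \eqref{eq:ehrling} and the equivalence of norms in finite dimensions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:imp}]
Let $n$ be even. Consider two fixed schedules, with $p_i=1/2$ in the first half and either $1/4$ or $3/4$ in the second. Pairing $(A_i,S_i')$ with $(A_{i+n/2},S'_{i+n/2})$ makes each an i.i.d.\ parametric experiment. At $\eta=1/2$ its normalized score is $U=4n^{-1/2}\sum_iA_i(S_i'-1/2)$, with variance $4\bar p$. The hypothesis says that $\check\eta_n$ is regular and attains the information bound. Such an estimator is asymptotically linear in the score \citep[Lemma 8.14]{vdv1998}. So at $\eta=1/2$, under both schedules,
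\[
(4n\bar p)^{1/2}(\check\eta_n-1/2)=U/\sqrt{4\bar p}+o_P(1).
\]
Let a third algorithm choose $1/4$ if the first half of $U$ is positive, and $3/4$ otherwise. Its law is at most the sum of the two previous laws, so the expansion persists. The first half of $U$ converges to $N\sim N(0,1)$, and the second half is conditionally centered and asymptotically normal. The limit law of $U/\sqrt{4\bar p}$ thus has mean $\EE(N_+)\{(3/2)^{-1/2}-(5/2)^{-1/2}\}\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
(a) By Theorem \ref{thm:eff}, any linear combination of the errors is $n^{-1/2}\sum_i\PP_i\varphi+o_P(1)$, where $\varphi\in L_2(\nu)$ and $\EE(\varphi\mid X)=0$. Apply McLeish's theorem transition by transition. The sum of squares converges to $\nu(\varphi^2)/T$ by \eqref{eq:lln}, and the Lindeberg condition follows from Assumption \ref{as:design}.

(b) For the labeled data, \eqref{eq:bellman} holds with $(\eta^{\pi_1}-\eta^{\pi_2})/2$ in place of $\eta^\pi$, with $((\eta^{\pi_1}+\eta^{\pi_2})/2,Q^{\pi_1},Q^{\pi_2})$ in place of $Q^\pi$, and with error $\iota_h\varepsilon^{\pi_h}$. Assumptions \ref{as:Q}--\ref{as:L} are inherited coordinatewise. The proofs of Theorems \ref{thm:balance} and \ref{thm:normal} use the form of $\Delta$ only through its linearity and the entropy of $\U_1$. They apply as written, with the two copies of a transition treated as one martingale increment, except for the variance formula in \eqref{eq:clock}. Its summand becomes $\nu_i\{(u_{i1}\varepsilon^{\pi_1}-u_{i2}\varepsilon^{\pi_2})^2\}/4\ge\sigma_0^2\nu_i(u_{i1}^2+u_{i2}^2)/4$. Hence \eqref{eq:grow} still holds.
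\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:info}]
By \eqref{eq:grow}, $\tau=O_P(n)$, so the uniform bounds hold up to $\tau$ with $n$ in place of $k$. In particular $\sum_{i\le\tau}\xi_i^2=n+o_P(n)$, and normality follows as in Theorem \ref{thm:normal}. Let $V=\sum_{i\le\tau}\nu_iu_i^2$. By \eqref{eq:clock}, $n=\sigma_0^2V/T+o_P(n)$, and by \eqref{eq:weight}, $W\ge V-o_P(n)$. Hence $\se^{-2}=W^2/n\ge\{1-o_P(1)\}TV/\sigma_0^2$. On $E$, $\nu_i(\omega_iu_i)=d^\pi\B(1,-q_{i-2})=1$. The Cauchy--Schwarz inequality gives $\nu_iu_i^2\ge1/\nu_i(\omega_i^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:example}]
Assumption \ref{as:entropy} holds with $\alpha=d/(2\beta')$ \citep{birman1967}. After the first transition is discarded, Assumption \ref{as:design} holds for any $\nu$ whose density is bounded above and away from zero. The upper bound on the transition density makes $\omega$ bounded and $\Ppi$ Hilbert--Schmidt. It also gives $\sup|\Ppi f|\lesssim\norm f$ and the second inequality in \eqref{eq:mix}. The lower bound is a Doeblin condition, so $\Ppi$ contracts the oscillation of a function by a fixed factor less than one. This gives the first inequality in \eqref{eq:mix}. Proposition \ref{prop:suff}(c) applies, and no enlargement is needed because $H^\beta\to H^{\beta'}$ is already compact.

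For the second statement, the convergence and Assumption \ref{as:design} force $\pi_b\ge p_{\min}$ almost everywhere. So the stationary density under $\pi_b$ is bounded above and away from zero. For fixed $r$, couple $r$ steps of the algorithm with the chain that follows $\pi_b$ from the same state. The probability that they differ tends to zero with time. That chain is uniformly ergodic, which proves \eqref{eq:stable}. Finally, both Sobolev spaces are dense in $L_2(\nu)$.
\end{proof}

\end{document}
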